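# THE PRICE OF NEVER BEING WRONG: A SQUARE-ROOT LAW FOR MASKED DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked diffusion model (MDM) that cannot revise must get every token right the first time. Anonymous (2026) show that such *answer-faithful* decoding fails when no first token can be computed. We ask how much time it costs when the model can get started. In their constant-depth round model, we settle this question for the state sequence of every finite automaton. Either one round suffices, or a faithful MDM needs $\Theta((\log n/\log\log n)^2)$ rounds, the square of what a latent-state model needs. The upper bound is far below the nearly linear length of any answer derivation chain, because the model can store intermediate results in its choice of which correct tokens to reveal. The lower bound holds because this memory must first be earned by computing answers. Both are cases of a tight, unconditional tradeoff among rounds, wrong or scratch tokens, and exact-match probability. Across accuracy levels, $T$ monotonic rounds are worth $\Theta(\sqrt T)$ latent rounds. To track state exactly as fast as a latent-state model, up to a constant factor, an MDM must at some point display $n/\log^{O(1)}n$ tokens that are not answers.

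## 1 INTRODUCTION

> "*What can be shown cannot be said.*"
> Ludwig Wittgenstein

An MDM passes only its token canvas from one round to the next. Anonymous (2026) study what this interface permits when every visible token must be a final answer. They prove that a model which reveals only *ready* positions, those computable in one round from the input and the visible answers, must follow an answer derivation chain. Without that protocol, they prove an impossibility result for a task with no computable first token.

Their prefix-product benchmark lies on the other side of this divide. Each prefix product yields the next, so an MDM can finish in $n$ rounds. A model with latent state can instead run a parallel scan. Their results do not say where a faithful MDM falls between these speeds:

*If a model may reveal tokens in any order but may never write a wrong one,*
*how much time does it lose?*

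For state tracking, the number of rounds is squared. The table shows the cost of exact computation for prefix parity, prefix products in $S_5$, and every other automaton that cannot be tracked in one round.

| Decoder | Optimal number of rounds |
|---|---|
| Faithful, with ready positions or an input-independent order | $n^{1-o(1)}$ |
| **Monotonic, without padding** | $\Theta((\log n/\log\log n)^2)$ |
| **With revision and up to $n^{0.99}$ wrong or scratch tokens** | $\Theta((\log n/\log\log n)^2)$ |
| With unrestricted revision or latent state | $\Theta(\log n/\log\log n)$ |

The closest earlier bound is due to Zhang et al. (2026). For a regular language outside $\mathrm{AC}^0$, they show that sampling a word together with its label takes $\Theta(\log n/\log\log n)$ rounds without revision. Their lower bound unrolls the decoder into one circuit. That method can go no higher, since every regular language has polynomial-size circuits of this depth. We show that a faithful decoder pays this depth afresh each time its canvas grows by a polylogarithmic factor. Section A discusses related work further.

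## 2 BACKGROUND

We use the round model of Anonymous (2026). The input $x\in\Sigma^n$ is read-only. The canvas has $n$ output positions and $P$ padding positions, each holding a token from a fixed vocabulary $V$ or the mask $\perp$. Every round, including its planner, is a polynomial-size $\mathrm{AC}^0$ circuit of fixed depth $d$. A **monotonic** model, $\mathrm{MDM}_{\rm mono}$, never changes a visible token. A **revision-capable** model, $\mathrm{MDM}_{\rm rev}$, may overwrite or remask it. A **Latent-State MDM** (LS-MDM) carries hidden bits between rounds.

A **non-answer** is a visible padding token or a visible output token that differs from the target. A model is **answer-faithful** if it never displays one. A correct monotonic model without padding is automatically faithful.

Fix a finite automaton with states $Q\subseteq V$. Its **state-tracking task** maps $x$ to the states $(q_1,\dots,q_n)$ reached after each prefix. Call the automaton **counting** if it has a set $C$ of at least two reachable states and two words of equal length, one fixing $C$ pointwise and the other permuting $C$ cyclically. Prefix products in any nontrivial finite group are an example. Every automaton that is not counting can be tracked in one round (Section B.2).

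For inputs of length $n$, write

$$\ell(r)=1+\frac{\log\max\{r,1\}}{\log\log n}.$$

Up to a constant factor, this is the height of a tree with $r$ leaves and fan-in $\log n$. Upper bounds take $d$ and the polynomial size bound to be sufficiently large. Lower bounds hold for every fixed choice.

## 3 ORDER IS MEMORY

**Withheld answers can store data.** Suppose a model knows two answer tokens. It can reveal the left one to record 0, or the right one to record 1. Either token is correct and final, and the next round reads the bit from the mask pattern.

**Stored data yields more answers.** Once the model knows the first $k$ states, it has $\Theta(k)$ bits of this memory. That is enough for a parallel scan over about $k\log n$ input symbols, which supplies the memory for a longer scan. There are $O(\ell(n))$ scans, each lasting $O(\ell(n))$ rounds.

**Theorem 1 (Faster than any derivation chain).** *For every finite automaton and every map $\lambda:Q\to V$, an answer-faithful $\mathrm{MDM}_{\rm mono}$ without padding computes $(\lambda(q_1),\dots,\lambda(q_n))$ in $O(\ell(n)^2)$ rounds, using the same circuit in every round. In contrast, a faithful model that tracks a counting automaton needs $n/\log^{O(1)}n$ rounds if it reveals only ready positions, or if its mask pattern does not depend on the input.*

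The construction even handles tasks with no derivation chain. Over $\{0,1,\#\}$, output the running parity at each $\#$ and 0 elsewhere. On inputs $u\#$ with $u$ binary, the other answers say nothing about the last one. The last position is therefore never ready, yet Theorem 1 applies. Thus the ready-position hypothesis in the derivation law of Anonymous (2026) cannot be dropped. Sections B.3 and B.5 prove the two halves of the theorem.

## 4 MEMORY MUST BE EARNED

**The scans cannot be overlapped.** One might hope to start a long scan before the shorter ones finish, but the model has nowhere to keep its partial results. We show that a history with at most $k$ visible tokens per round leaves most of the input unresolved. Passing $k\log^{O(1)}n$ correct tokens then requires a new computation of nearly full depth.

**Theorem 2 (Square-root law).** *Fix a counting automaton and an integer $1\le g\le n$. The least number of rounds needed to track it with exact-match probability at least $2^{-g}$ on every input is*

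$$\begin{aligned}
\mathrm{MDM}_{\rm mono}\text{ without padding}:&\quad \Theta\big(\ell(n/g)^2\big),\\
\mathrm{MDM}_{\rm rev}\text{ without padding, or LS-MDM}:&\quad \Theta\big(\ell(n/g)\big).
\end{aligned}$$

*For $g=1$, the upper bounds are deterministic and always correct.*

In particular, a monotonic model without padding that runs for $o(\ell(n)^2)$ rounds has exact-match probability at most $2^{-n^{1-o(1)}}$. For prefix products in a group, this also holds on uniformly random inputs, the distribution used in the $S_5$ experiments of Anonymous (2026).

## 5 BUYING TIME WITH ERRORS

**Non-answers supply memory in advance.** Scratch tokens and temporary mistakes let the model skip its shortest scans. Guessing a few states shortens every scan, at a cost in accuracy. Together these two strategies are optimal.

Call a run **$E$-successful** if its final output is correct and no round displays more than $E$ non-answers.

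**Theorem 3 (Rounds, errors and accuracy).** *Fix a counting automaton and integers $E\ge0$ and $1\le g\le n$. The least number of rounds in which a randomized $\mathrm{MDM}_{\rm rev}$ with polynomial padding is $E$-successful with probability at least $2^{-g}$ on every input is*

$$\Theta\!\left(\ell\Big(\frac ng\Big)\,\ell\Big(\frac n{g+E}\Big)\right).$$

*The bound is attained by an $\mathrm{MDM}_{\rm mono}$ with $O(E)$ padding, and also by an $\mathrm{MDM}_{\rm rev}$ with none.*

Taking $g=1$ gives three consequences. Remasking correct tokens saves at most a constant factor over monotonic decoding. So does an auxiliary memory of $n^{0.99}$ bits, since it can be kept in padding. Finally, $O(\ell(n))$ rounds are attainable exactly when $E\ge n/\log^{O(1)}n$. A decoder without padding that runs this fast must therefore pass through a draft with nearly linearly many mistakes. Sections B.6 and B.7 prove the lower bounds.

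## 6 DISCUSSION

A faithful canvas can hold unfinished computation, but only to the extent that the model has already computed answers. For state tracking, this turns a nearly linear chain into a polylogarithmic computation while leaving a quadratic advantage to latent state. It also shows that a trace containing only correct tokens may still carry a hidden scratchpad.

These results are asymptotic statements about circuits. They do not extend to threshold-circuit rounds, which compute prefix parity at once. Nor do they show that training finds the construction: under standard random masking, the mask pattern carries no information about the input. For a general output map $\lambda$, Theorem 1 gives an upper bound, and we leave the exact classification open.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked, and no experiments were run.

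## REFERENCES

Anonymous. Rethinking reasoning through masks. Under review at ICLR 2027, 2026.

D. A. M. Barrington, K. Compton, H. Straubing, and D. Thérien. Regular languages in NC¹. *Journal of Computer and System Sciences*, 44(3):478–499, 1992.

G. Feng, Y. Geng, J. Guan, W. Wu, L. Wang, and D. He. Theoretical benefit and limitation of diffusion language model. *NeurIPS*, 2025.

P. Harsha, T. Molli, and A. Shankar. Criticality of AC⁰-formulae. *CCC*, 2023. arXiv:2212.08397.

J. Håstad. On the correlation of parity and small-depth circuits. *SIAM Journal on Computing*, 43(5), 2014.

R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. *APPROX–RANDOM*, 2010.

R. Impagliazzo, W. Matthews, and R. Paturi. A satisfiability algorithm for AC⁰. *SODA*, 2012.

H. Jiang, N. Haghtalab, and L. Chen. Diffusion language models are provably optimal parallel samplers. *ICLR*, 2026.

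R. E. Ladner and M. J. Fischer. Parallel prefix computation. *Journal of the ACM*, 27(4), 1980.

B. Liu, J. T. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.

B. Rossman. Criticality of regular formulas. *CCC*, 2019.

A. Svete and A. Sabharwal. On the reasoning abilities of masked diffusion language models. *ICLR*, 2026.

C. Wen, W. Liang, J. Lu, and Z. Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.

J. Zhang, C. Liang, H. Jiang, B. Yuan, and J. Zhang. Revision provably reduces sequential computation in diffusion language models. arXiv:2612.19053, 2026.

## A RELATED WORK

**Answer-faithful decoding.** Anonymous (2026) introduce faithfulness, derivation depth and the prefix-product comparison. Their state-counting bounds give no round lower bound when there are $n$ writable positions, and their first-token argument does not apply to state tracking. We use their observation that a proposed canvas history can be checked in constant depth.

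**Round complexity of diffusion language models.** Svete & Sabharwal (2026) recognize regular languages in $O(\log n)$ rounds with linear workspace. Jiang et al. (2026) show that revision helps in sampling parity. Zhang et al. (2026) make that separation tight for regular languages, and show that constant-round sampling without revision needs nearly linear scratch space. Their monotonic sampler aggregates transition-monoid elements using only output positions, and is the closest precedent for our construction. A sampler may choose its tokens, whereas our decoder must compute them before using their positions. Other lower bounds arise from dependence among output tokens (Feng et al., 2025; Wen et al., 2026), which is absent once the input determines the answer.

**Circuit techniques.** Parallel scans are classical (Ladner & Fischer, 1980), and Liu et al. (2023) use them to simulate automata with Transformers. Decomposing shallow circuits into subcubes follows Impagliazzo et al. (2012) and Håstad (2014). We use the criticality formulation of Rossman (2019) and Harsha et al. (2023). Testing a random sample of predictions to bound the chance that most are right is an idea used by Impagliazzo & Kabanets (2010). Our growth theorem applies restrictions at two scales: a mild one for the entire history and a strong one for the latest rounds.

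## B FORMAL MODEL AND PROOFS

### B.1 Conventions

Logarithms are binary, $B=\lceil\log n\rceil$, and $n$ is sufficiently large. Circuits are nonuniform, with unbounded fan-in AND and OR gates and negated inputs. Size counts wires. Symbols are encoded one-hot, which changes depth by at most a constant.

A deterministic model starts from $z_0=\perp^{n+P}$ and sets $z_t=F_t(x,z_{t-1})$. Each $F_t$ has depth at most $d$, where $d\ge2$. Its size and $P$ are bounded by a fixed polynomial. By computing both polarities of each gate, $\Delta$ consecutive rounds form a circuit of depth $d\Delta$ and at most twice their total size. A randomized model is a distribution over deterministic models with the same resource bounds.

Implicit constants depend only on the automaton, $V$, $d$ and the fixed polynomial.

### B.2 Counting automata

**Lemma 1 (Dichotomy).** *If an automaton is not counting, its state-tracking task is in $\mathrm{AC}^0$.*

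*Proof.* Barrington et al. (1992) prove that a regular language is in $\mathrm{AC}^0$ if and only if, for every $t$, the image of $\Sigma^t$ in its syntactic monoid contains no nontrivial group.

Suppose tracking is not in $\mathrm{AC}^0$. Then neither is the language of words leading to some state. Hence there are words $\alpha,\gamma$ of equal length whose syntactic images are, respectively, the identity and another element of a group.

The transition monoid on reachable states maps onto this syntactic monoid. Choose $\nu\ge1$ so that all its $\nu$-th powers are idempotent, and set

$$\sigma=\gamma\alpha^{2\nu-1},\qquad a_0=\sigma^\nu\alpha^{2\nu},\qquad a_1=\sigma^{\nu+1}.$$

The words $a_0,a_1$ have equal length. Their syntactic images are those of $\gamma^\nu$ and $\gamma^{\nu+1}$, so they act differently.

The word $a_0$ acts as the idempotent $\sigma^\nu$ and fixes its image pointwise. The word $a_1$ maps this image into itself, and permutes it because $a_1^\nu$ acts as $a_0$. If the permutation were trivial, $a_0a_1$ would act as $a_0$, whereas it acts as $a_1$. Take $C$ to be a nontrivial cycle. □

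For a counting automaton, let $a_0$ fix $C$, let $a_1$ permute it cyclically, and let $w$ lead from the start state into $C$. Put $N=\lfloor(n-|w|)/|a_0|\rfloor$. For $u\in\{0,1\}^N$, define

$$x(u)=w\,a_{u_1}\cdots a_{u_N}\,a',$$

where $a'$ is the prefix of $a_0$ that brings the length to $n$. Number these factors $0,\dots,N+1$ and call them **slots**. Each has at most $c=|w|+|a_0|$ positions. Let $\iota(j)$ be the slot of position $j$, and $y_j(u)$ its target. Every bit of $x(u)$ is a constant or a literal in $u$.

**Lemma 2 (Hard cube).** *(i) The target $y_j$ depends only on coordinates $i\le\iota(j)$. (ii) Flipping one coordinate $i<\iota(j)$ always changes $y_j$.*

*Proof.* The first claim is immediate. For the second, the two runs leave slot $i$ in distinct states of $C$. Both $a_0$ and $a_1$ permute $C$, so neither they nor their prefixes can merge these states. □

### B.3 Storing products in the mask pattern

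**Theorem 4 (Upper bound).** *For every automaton, output map $\lambda$, and integers $E\ge0$ and $1\le g\le n$, there is a model with $O(\ell(n/g)\,\ell(n/(g+E)))$ rounds that is $E$-successful with probability at least $2^{-g}$. It can be monotonic with $O(E)$ padding, or revision-capable with none. For $g=1$ it is deterministic and always $E$-successful. If also $E=0$, all rounds can use the same circuit.*

*Proof.* Let $M$ be the transition monoid. A product of $B$ elements is a lookup table with $|M|^B=n^{O(1)}$ rows. Three layers of tables therefore multiply up to $B^3$ elements within one round. We first process a segment of length $n'\le n$ whose entry state is given.

*Registers.* Put $\beta=|Q|+|M|+1$. If $n'<\beta$, one round suffices. Otherwise, cut the segment into $n_b=\lfloor n'/\beta\rfloor$ blocks of length $\beta$, attaching the remainder to the last block. In each block, designate a state register with positions indexed by $Q$, a product register with positions indexed by $M$, and one clock position.

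A register *stores* a value when exactly the position indexed by that value is visible. A block is *open* when its state register stores its entry state. All targets in an open block can be computed from this register and the input. Its product register can therefore be written once, with any value, by revealing a correct token.

*Nodes.* For $r\ge2$ and $i\ge1$ with $iB^r\le n_b$, node $(r,i)$ is the product in $M$ of blocks $(i-1)B^r+1,\dots,iB^r$. We store it in the product register of its *host*, block

$$iB^{r-1}-(r-2).$$

Hosts are distinct: since $0\le r-2<B$, the residue modulo $B$ determines $r$, and then $i$ is determined.

A level-2 node is a product of at most $B^3$ input letters. A higher node is the product of its $B$ children. By the base-$B$ expansion of $i$, the first $i$ blocks split into fewer than $B$ nodes of each level, followed by fewer than $B^2$ blocks. Once all nodes ending within these $i$ blocks are stored, one round can thus compute the entry state of block $i+1$, compute its targets, and open it.

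*Stages.* Let $H=\max\{1,\lceil\log_Bn_b\rceil\}$. We maintain that after stage $s$, all blocks of index at most $B^s$ are open and all nodes ending within them are stored.

Stage $s$ spends one round on each level $r=2,\dots,s$, storing the nodes with $B^{s-1}<iB^r\le B^s$. For $r>2$, their children are already stored. Their hosts have index at most $B^{s-1}$ and are already open. One more round opens the remaining blocks up to index $B^s$.

Stage $s$ takes $s$ rounds. After stage $H$, a final round writes every target. Every token written is correct, and none is changed.

*Using $E'$ non-answers.* Let $s_0\in\{1,\dots,H\}$ be largest with $B^{s_0-1}\le E'+1$. The number of nodes ending within the first $B^{s_0}$ blocks is at most

$$\sum_{r=2}^{s_0}B^{s_0-r}\le B^{s_0-1}-1\le E'.$$

Store these nodes level by level, using one arbitrary token for each. A monotonic model uses registers in padding. A revision-capable model uses the unopened hosts and corrects them in the final round. Then open the blocks up to index $B^{s_0}$ and continue with stage $s_0+1$.

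Either $s_0=H$ or $B^{s_0}>E'+1$, so the number of rounds is at most

$$H(H-s_0+1)+1=O\big(\ell(n')\,\ell(n'/(E'+1))\big).$$

*Guessing.* Split the input into $G=\lceil g/|Q|\rceil$ nearly equal segments. Guess the entry states of all but the first uniformly, and process the segments in parallel with $E'=\lfloor E/G\rfloor$. All guesses are right with probability $|Q|^{-(G-1)}\ge2^{-g}$. Moreover, $n'=O(n/g)$ and $n'/(E'+1)=O(n/(g+E))$. For $g=1$, nothing is guessed.

*One circuit.* When $g=1$ and $E=0$, also reveal the clock position of block $t$ in round $t$. As $t=O(B^2)$, its target is directly computable from the input. A single circuit finds the first masked clock position and applies the corresponding round. □

### B.4 Spread subcubes

A $p$-random restriction leaves each coordinate free independently with probability $p$, and otherwise fixes it uniformly. Harsha et al. (2023, Theorem 1.1) prove that an AND–OR formula of depth $D\ge2$ and size at most $S$, so restricted, has decision-tree depth at least $h$ with probability at most

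$$\left(p\cdot O\!\left(32^{D-1}\Big(\frac{\log S}{D-1}+1\Big)^{D-1}\right)\right)^h,$$

with an absolute implied constant. A depth-$D$ circuit whose size is bounded by a fixed polynomial unfolds into a formula of size $n^{O(D)}$. For such circuits and large $n$, the probability is therefore at most $(pB^{2D})^h$, uniformly in $D$.

Given a cube with at most $n$ ordered coordinates, group them into consecutive **cells** of size $B^{2D+2}$, leaving any remainder ungrouped. A cell is **empty** in a subcube if it has no free coordinate there. The subcube is **$(D,h)$-spread** if fewer than $2h$ cells are empty.

**Lemma 3 (Spread subcubes).** *Let $U_1,\dots,U_R$ be disjoint subsets of the cube, each decided by a depth-$D$ circuit within a fixed polynomial size bound. Suppose $W\subseteq\bigcup_iU_i$ has density at most $\eta\ge0$ in every $(D,h)$-spread subcube contained in a single $U_i$. Then $W$ has density at most $\eta+(R+1)2^{-h}$ in the cube.*

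*Proof.* Draw a restriction $\rho$ with $p=B^{-2D}/2$. Except with probability $R2^{-h}$, every restricted $U_i$ has a decision tree of depth below $h$. The probability that at least $h$ cells are empty in $\rho$ is at most $n^he^{-hB^2/2}\le2^{-h}$.

If neither exception occurs, the accepting leaves partition $\rho\cap\bigcup_iU_i$ into subcubes, each inside one $U_i$. Each leaf fixes fewer than $h$ further coordinates and is thus $(D,h)$-spread. Hence $W$ has density at most $\eta$ in $\rho$. The claim follows because a uniform point of $\rho$ is uniform in the cube. □

### B.5 Derivation depth

Following Anonymous (2026), position $j$ is *ready* given a set $J$ if a circuit within the round bounds computes its target, on every input, from the input and the targets in $J$.

**Theorem 5 (Derivation chains are long).** *For a counting automaton, revealing only ready positions takes $\Omega(n/B^{2d+2})$ rounds. So does faithful decoding with an input-independent mask pattern.*

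*Proof.* Let $i$ be the largest slot meeting $J$, or 0 if $J$ is empty. Suppose $j$ is ready, and let $K$ be the number of coordinates strictly between $i$ and $\iota(j)>i$. Fix all other coordinates of $u$.

By Lemma 2, the targets in $J$ are now constant. The sets $\{y_j=a\}$, for $a\in V$, thus have depth-$d$ circuits. They contain no subcube of positive dimension. Put $h=|V|+1$. If $K\ge2hB^{2d+2}$, they contain no $(d,h)$-spread subcube, and Lemma 3 with $W$ the whole cube and $\eta=0$ gives $1\le h2^{-h}$, which is false.

The largest revealed slot therefore advances by $O(B^{2d+2})$ per round. For the second claim, hardwiring the mask pattern into $F_t$ shows that every newly revealed position is ready. □

### B.6 Slow growth of the canvas

Fix a counting automaton and a deterministic revision-capable model with $T\le B^2$ rounds. Run it on $x(u)$ for uniform $u$. Put $L=B^{2d+9}$.

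**Theorem 6 (Slow growth).** *Let $t\ge0$ and $\Delta,m,k\ge1$ be integers with $t+\Delta\le T$ and $k\ge mL^\Delta$. Let $W$ be the event that*

1. *each of $z_1,\dots,z_t$ has at most $k$ visible tokens, and*
2. *$z_{t+\Delta}$ has at least $kL/2$ visible output tokens, of which at most $k$ are wrong.*

*Then $\Pr[W]\le2^{-m}$.*

*Proof.* We fix the history, sample some visible tokens, and show that the sample is rarely correct.

*Fixing the history.* At most $R_1=((n+P)|V|+1)^{kt}=2^{O(kB^3)}$ histories satisfy the first condition. A given history $(\zeta_0,\dots,\zeta_t)$ occurs exactly when

$$\bigwedge_{\tau=1}^t\big[F_\tau(x(u),\zeta_{\tau-1})=\zeta_\tau\big].$$

This is a polynomial-size circuit of depth $d+1$, regardless of $t$. Apply Lemma 3 with $h_1=kB^4$. Since $(R_1+1)2^{-h_1}\le2^{-m-1}$, it suffices to prove

$$\Pr_{u\in\Gamma}[W]\le2^{-m-1}\tag{1}$$

for every $(d+1,h_1)$-spread subcube $\Gamma$ on which $z_t$ is constant. Fix such a $\Gamma$. On it, $z_{t+\Delta}$ is computed in depth $d\Delta$.

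*Most positions are far apart.* Put $D=d\Delta+1$ and $\omega=B^{2D+5}$. Then $m\omega\le mL^\Delta\le k$. The **gap** between two output positions is the set of free coordinates of $\Gamma$ strictly between their slots. Call the positions **far** if their gap has at least $\omega$ elements.

The slots of positions not far from a given position lie in an interval with at most $2\omega+1$ free coordinates. This interval meets at most $2\omega+3$ nonempty cells of size $B^{2d+4}$. Fewer than $2h_1$ such cells are empty, and at most $2B^{2d+4}$ slots lie outside all cells. Given at most $6m$ positions, the number of positions that fail to be far from all of them is therefore at most

$$cB^{2d+4}\big(6m(2\omega+3)+2h_1+2\big)=O(kB^{2d+8})=O(kL/B).\tag{2}$$

*Sampling.* Choose $6m+1$ independent uniform orderings of the output positions. From each, draw the first position visible in $z_{t+\Delta}$, together with its token. Call the sample **good** if it exists, its positions are pairwise far, and all its tokens are correct.

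For fixed $u\in W\cap\Gamma$, the draws are independent and uniform among at least $kL/2$ positions. By (2), each is correct and far from all earlier draws with conditional probability at least $0.99$. The sample is thus good with probability at least $0.99^{6m+1}\ge2^{-m}$. By averaging, we can fix the orderings so that

$$\Pr_{u\in\Gamma}[\text{good}]\ge2^{-m}\Pr_{u\in\Gamma}[W].\tag{3}$$

*Good samples are rare.* For each sample $\sigma$ with pairwise far positions, let $U_\sigma\subseteq\Gamma$ be the set of inputs producing it. These sets are disjoint, and there are at most $R_2=(n|V|)^{6m+1}$ of them. Membership says that specified positions are masked and others hold specified tokens. It is one AND of output bits of $z_{t+\Delta}$, so it has depth $D$ and size bounded by a fixed polynomial.

We apply Lemma 3 a second time, now to the cube of free coordinates of $\Gamma$, with $h_2=mB^2$. Here $(R_2+1)2^{-h_2}\le2^{-4m}$. Let $\Gamma'\subseteq U_\sigma$ be $(D,h_2)$-spread in this cube.

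Sort the sampled positions. The $6m$ gaps between consecutive positions are disjoint. Each contains at least $\omega$ consecutive coordinates of the cube, and hence at least $B^2$ whole cells of size $B^{2D+2}$. Fewer than $2mB^2$ of these cells are empty in $\Gamma'$. At least $4m$ gaps therefore retain a free coordinate.

Choose one free coordinate in each of $4m$ such gaps, and fix all the others arbitrarily. At most one setting of the chosen coordinates makes the sample correct. Indeed, suppose two settings first differ at coordinate $i$, and let $j$ be the sampled position at the right end of its gap. Among coordinates up to $\iota(j)$, they differ only at $i$. By Lemma 2, their targets at $j$ differ, while the sampled token is the same.

Good inputs thus have density at most $2^{-4m}$ in $\Gamma'$. Lemma 3 gives $\Pr_\Gamma[\text{good}]\le2^{1-4m}$. With (3), this yields $\Pr_\Gamma[W]\le2^{1-3m}\le2^{-m-1}$, proving (1). □

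### B.7 The round lower bound

**Theorem 7 (Lower bound).** *For a counting automaton, suppose a randomized $T$-round model is $E$-successful on $x(u)$, for uniform $u$, with probability at least $2^{-g}$. Then $T=\Omega(\ell(n/g)\,\ell(n/(g+E)))$.*

*Proof.* By averaging, assume the model is deterministic. Since $\ell(n)^2\le B^2$, we may assume $T\le B^2$. Set $m=gB$, so that $T2^{-m}<2^{-g}$, and let $X=\log_L(n/m)$.

If $X<4$, the claimed bound is a constant and follows from $T\ge1$. Otherwise, put $\Delta=\lfloor X/2\rfloor$. Both $X$ and $\Delta$ are then $\Theta(\ell(n/g))$.

First, $T>\Delta$. If not, apply Theorem 6 from round 0 to round $T$ with $k=mL^\Delta$. A successful run ends with $n\ge kL/2$ correct output tokens, so success has probability at most $2^{-m}<2^{-g}$. This step does not use $E$.

Next, define $k_i=L^i\max\{E,mL^\Delta\}$. For each round $\tau\in\{1,\dots,T\}$, let $i=\lceil\tau/\Delta\rceil-1$, and apply Theorem 6 from round $i\Delta$ to round $\tau$ with $k=k_i$. The resulting events have total probability at most $T2^{-m}<2^{-g}$. Some $E$-successful run therefore avoids them all.

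On this run, $z_\tau$ has at most $k_{\lceil\tau/\Delta\rceil}$ visible tokens, by induction on $\tau$. Indeed, the canvases through round $i\Delta$ have at most $k_i$ visible tokens, and $z_\tau$ has at most $E\le k_i$ wrong ones. Since the event for $\tau$ fails, $z_\tau$ has fewer than $k_iL/2$ visible output tokens. Adding at most $E$ visible padding tokens leaves the total at most $k_{i+1}$.

All $n$ outputs are visible at the end, so $n\le k_0L^{\lceil T/\Delta\rceil}\le k_0L^{2T/\Delta}$. Consequently,

$$T\ge\Delta\max\Big\{1,\tfrac12\log_L\frac n{k_0}\Big\},
\qquad
\log_L\frac n{k_0}\ge\min\Big\{\log_L\frac n{g+E},\,\frac X2\Big\}.$$

The claim follows from $\log L=\Theta(\log\log n)$. □

*Proofs of Theorems 1–3.* Theorem 1 combines Theorem 4, for $g=1$ and $E=0$, with Theorem 5. Theorem 3 combines Theorems 4 and 7.

For Theorem 2, a correct run without padding is $0$-successful if the model is monotonic, and is always $n$-successful. Apply Theorem 3 with these two values of $E$.

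An LS-MDM simulates a token model round for round by storing its canvas. Conversely, a revision-capable model simulates an LS-MDM round for round by storing the latent bits in polynomial padding, with constant extra depth (Anonymous, 2026, Theorems 7 and 10). The LS-MDM bounds follow by taking $E$ to be the whole canvas length. □

**Remark (Uniform group inputs).** The lower bound uses only Lemma 2, the bounded slot size, and the fact that input bits are constants or literals. In a nontrivial finite group, fix an element $\theta\ne1$ and elements $\gamma_1,\dots,\gamma_n$, and put $x_i(u)=\theta^{u_i}\gamma_i$. These properties hold with one position per slot. For independent uniform $\gamma_i$, the input is uniform. Averaging over the $\gamma_i$ proves Theorem 7 for uniformly random group inputs.
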